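# A Necessary and Sufficient Null Space Property and Optimal Error Constants for the Weighted $\ell_r-\ell_1$ Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study global minimizers of $\|x\|_r^r-\alpha\|x\|_1^r$ under linear measurement constraints, for $0<r<1$ and $0\le\alpha\le1$. Huang and Liu gave sufficient null space conditions for this method. We give explicit null space conditions that are necessary and sufficient for uniform exact recovery and for uniform stable and robust recovery. The resulting stability theorem assumes less than theirs and has a smaller constant when $\alpha>0$. We also show that the ordinary $\ell_r$ stable null space property suffices for every $\alpha$. Under either hypothesis our noiseless error constant is the best one valid for matrices of all sizes. Finally, for every matrix, the largest uniformly recoverable sparsity equals that of $\ell_r$ minimization or exceeds it by one.

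**Key words.** Compressed sensing; null space property; weighted $\ell_r-\ell_1$ minimization; stable recovery; optimal constants.

## 1 Introduction

Compressed sensing aims to reconstruct an approximately sparse vector $x\in\mathbb R^n$ from data $b=\Phi x+e$, where $\Phi\in\mathbb R^{m\times n}$, $m<n$ and $\|e\|_2\le\epsilon$. Zhou and Yu [14] introduced for this purpose the weighted $\ell_r-\ell_1$ minimization
$$\min_{z\in\mathbb R^n}F(z):=\|z\|_r^r-\alpha\|z\|_1^r\quad\text{subject to}\quad\|\Phi z-b\|_2\le\epsilon.\tag{1.1}$$
Throughout, $0<r<1$, $0\le\alpha\le1$ and $1\le k<n$. The omitted case $r=1$, $\alpha<1$ is ordinary $\ell_1$ minimization. A *solution* of (1.1) means a global minimizer, and one exists by Lemma A.1.

Sufficient conditions for the success of (1.1) have been obtained from the restricted isometry property (RIP) [13, 14], from mutual coherence [8] and from the null space property (NSP) [7]. The main theorem of Huang and Liu [7, Theorem 2.6] assumes that, for some $\mu\in(0,1)$,
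$$\|w_T\|_r^r+\alpha\|w\|_1^r\le\mu\|w_{T^c}\|_r^r\qquad\text{whenever }\Phi w=0,\ |T|\le k.\tag{1.2}$$
It concludes that each solution $\hat x$ of the noiseless problem satisfies
$$\|x-\hat x\|_r^r\le\frac{2(1+\mu)}{1-\mu}\,\sigma_k(x)_r^r,\tag{1.3}$$
where $\sigma_k(x)_r$ is the $\ell_r$ error of best $k$-term approximation. Condition (1.2) is more demanding than the NSP of $\ell_r$ minimization, and increasingly so as $\alpha$ grows.

For separable subadditive penalties, Gribonval and Nielsen [6] characterized exact recovery by an NSP, and Liu, Jin and Gu [10] characterized robust recovery. When $\alpha>0$, however, $F$ is neither separable nor subadditive. Tran and Webster [11] proved that the $\ell_1$ NSP suffices for exact recovery with a class of symmetric concave penalties, which contains $F$. They left the effect of noise and of sparsity defect open. Bi and Tang [2] gave an exact recovery criterion for a different nonseparable penalty, $\ell_1-\ell_2$.

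In this paper we determine exactly which matrices admit uniform recovery by (1.1). The starting point is a closed formula for $\inf\{F(x+w)-F(x):x\text{ is }k\text{-sparse}\}$. It gives the following results.

- We characterize exact recovery (Theorem 2.3), stable recovery (Theorem 2.6), and stable and robust recovery (Theorem 3.3). The stability constant is optimal over the matrices that satisfy our condition.
- The term $\alpha\|w\|_1^r$ can be deleted from (1.2), even for $\alpha=1$. We compute the optimal constant that then replaces the one in (1.3) (Theorem 2.9).
- The class of matrices admitting uniform exact recovery *grows* with $\alpha$, but the gain over $\ell_r$ minimization is at most one nonzero entry (Theorem 2.11).

Section 2 treats noiseless measurements and Section 3 treats noisy ones. The auxiliary lemmas and the proof of Theorem 2.11 are in the appendix.

**Notations.** The null space of $\Phi$ is $\mathcal N(\Phi)$. The vector $w_T$ agrees with $w$ on $T$ and vanishes elsewhere. We write $|w|$ for the vector of moduli and $w_1^*\ge\dots\ge w_n^*$ for its decreasing rearrangement. The symbol $S=S(w)$ denotes an index set of $k$ entries of $w$ that are largest in modulus. Inequalities between vectors are entrywise, $e_j$ is a coordinate vector, and $\mathbf 1_N$ consists of $N$ ones. We apply $F$ to vectors of any length.

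## 2 Two-Gap Stable Null Space Property

In this section $b=\Phi x$ and $\epsilon=0$. The $\ell_r$ NSP of order $k$ says that
$$\Delta_k(w)=\|w_{S^c}\|_r^r-\|w_S\|_r^r$$
is positive on $\mathcal N(\Phi)\setminus\{0\}$. For (1.1), two gaps are needed:
$$D_k(w)=F(w_{S^c})-F(w_S),\qquad E_k(w)=\sum_{i>k}(w_i^*)^r-\sum_{i<k}(w_i^*)^r.$$
Their minimum is
$$\Gamma_k(w)=\Delta_k(w)+\min\big\{(w_k^*)^r,\ \alpha(\|w_S\|_1^r-\|w_{S^c}\|_1^r)\big\}.\tag{2.1}$$
All these functions are continuous and homogeneous of degree $r$.

**Definition 2.1.** The matrix $\Phi$ has the *two-gap NSP* of order $k$ if $D_k(w)>0$ and $E_k(w)\ge0$ for all $w\in\mathcal N(\Phi)\setminus\{0\}$.

For $\alpha=0$ this is the $\ell_r$ NSP. If $w$ is $2k$-sparse, the sorted moduli of $w_S$ dominate those of $w_{S^c}$. Hence, by Lemma A.1(a),
$$D_k(w)>0\quad\Longrightarrow\quad w\text{ has at least }2k+1\text{ nonzero entries}.\tag{2.2}$$

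**Proposition 2.2.** *For every $w\in\mathbb R^n$,*
$$\inf_{x\ k\text{-sparse}}\,[F(x+w)-F(x)]=\Gamma_k(w).\tag{2.3}$$
*If $D_k(w)>0$ and $E_k(w)\ge0$, then $F(x+w)>F(x)$ for every $k$-sparse $x$.*

**Proof.** Let $x$ be supported in $T$, where $|T|=k$. Let $y$ be supported in $T$, with $y_i=\max\{|x_i|-|w_i|,0\}$. Put
$$Y=\|y\|_1,\quad A=\|w_T\|_1,\quad B=\|w_{T^c}\|_1,\quad a=\min_{i\in T}|w_i|,\quad \Delta_T=\|w_{T^c}\|_r^r-\|w_T\|_r^r.$$
We have $|x+w|\ge y+|w_{T^c}|$ and $|x|\le y+|w_T|$. With $\phi(s,t)=s^r+t^r-(s+t)^r$, Lemma A.1(a) gives
$$F(x+w)-F(x)\ge\Delta_T+\sum_{i\in T}\phi(|w_i|,y_i)+\alpha[(Y+A)^r-(Y+B)^r].$$
The function $\phi$ is nondecreasing in $s$. In $t$ it is concave and vanishes at $0$, so it is subadditive. Thus the sum is at least $\phi(a,Y)$. With the function $h$ of Lemma A.2, we obtain
$$F(x+w)-F(x)\ge\Delta_T+h(Y)\ge\min\{F(w_{T^c})-F(w_T),\ \Delta_T+a^r\}.\tag{2.4}$$
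By Lemma A.1(a), the first term of the minimum is at least $D_k(w)$. The second satisfies
$$\Delta_T+a^r=\|w\|_r^r-\|w_T\|_r^r-(\|w_T\|_r^r-a^r)\ge\|w\|_r^r-\|w_S\|_r^r-\sum_{i<k}(w_i^*)^r=E_k(w).\tag{2.5}$$
This proves "$\ge$" in (2.3).

For the converse, choose $j\in S$ with $|w_j|=w_k^*$ and set
$$x^{(t)}=-w_S-t\,\mathrm{sgn}(w_j)e_j,\qquad t\ge0,\tag{2.6}$$
where $\mathrm{sgn}(0)=1$. Then $F(x^{(t)}+w)-F(x^{(t)})=\Delta_k(w)+h(t)$, with $h$ formed from $T=S$. This equals $D_k(w)$ at $t=0$ and tends to $E_k(w)$ as $t\to\infty$.

Finally, suppose $D_k(w)>0$ and $E_k(w)\ge0$. By (2.2), $B>0$ and $w_k^*>0$. If $Y=0$, the middle term of (2.4) is at least $D_k(w)>0$. If $a=0$, then $\|w_T\|_r<\|w_S\|_r$, so (2.5) is strict and the minimum in (2.4) is positive. If $a,Y>0$, the second inequality in (2.4) is strict by Lemma A.2. In every case $F(x+w)>F(x)$. $\square$

**Theorem 2.3.** *Every $k$-sparse $x$ is the unique solution of (1.1) with $b=\Phi x$ and $\epsilon=0$ if and only if $\Phi$ has the two-gap NSP of order $k$.*

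**Proof.** Sufficiency is the last assertion of Proposition 2.2. For necessity, let $w\in\mathcal N(\Phi)\setminus\{0\}$. Then $F(x^{(t)}+w)>F(x^{(t)})$ for the vectors (2.6). Take $t=0$, and then let $t\to\infty$. $\square$

We turn to signals that are only approximately sparse.

**Definition 2.4.** The matrix $\Phi$ has the *two-gap stable NSP* of order $k$ with constant $\gamma\in(0,1)$ if $\Gamma_k(w)\ge\gamma\|w\|_r^r$ for all $w\in\mathcal N(\Phi)$.

By compactness, this holds for some $\gamma$ exactly when both $D_k$ and $E_k$ are positive on $\mathcal N(\Phi)\setminus\{0\}$.

The next statement is modelled on the $\ell_1$ equivalence in [5, Theorem 4.14]. In the corresponding result [7, Proposition 2.5], the converse implication yields an inequality different from the hypothesis. Here the two directions match.

**Proposition 2.5.** *For all $u,v\in\mathbb R^n$,*
$$\Gamma_k(v-u)\le F(v)-F(u)+2\sigma_k(u)_r^r.\tag{2.7}$$
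*Moreover, $\Phi$ has the two-gap stable NSP of order $k$ with constant $\gamma$ if and only if*
$$\gamma\|v-u\|_r^r\le F(v)-F(u)+2\sigma_k(u)_r^r\qquad\text{whenever }\Phi u=\Phi v.\tag{2.8}$$

**Proof.** Let $T=S(u)$ and $w=v-u$. By (2.3),
$$\Gamma_k(w)\le F(u_T+w)-F(u_T)=F(v-u_{T^c})-F(u-u_{T^c}).$$
Two applications of Lemma A.1(b) give (2.7), and hence the "only if" part. For the "if" part, put $v=u+w$ in (2.8) and take the infimum over $k$-sparse $u$. $\square$

We can now prove the main theorem.

**Theorem 2.6.** *Let $0<r<1$ and $0\le\alpha\le1$.*

(a) *If $\Phi$ has the two-gap stable NSP of order $k$ with constant $\gamma$, then for every $x\in\mathbb R^n$, every solution $\hat x$ of (1.1) with $b=\Phi x$ and $\epsilon=0$ satisfies*
$$\|x-\hat x\|_r^r\le\frac2\gamma\,\sigma_k(x)_r^r.$$

(b) *Conversely, suppose there is $C<\infty$ such that $\|x-\hat x\|_r^r\le C\sigma_k(x)_r^r$ for every $x$ and every such solution. Then $\Phi$ has the two-gap stable NSP of order $k$ with some constant.*

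(c) *For all $k,r,\alpha,\gamma$, no constant smaller than $2/\gamma$ makes* (a) *true for matrices of all sizes.*

**Proof.** (a) Take $u=x$ and $v=\hat x$ in (2.8), and use $F(\hat x)\le F(x)$.

(b) The hypothesis implies exact recovery, so the two-gap NSP holds by Theorem 2.3. It remains to exclude a vector $w\in\mathcal N(\Phi)\setminus\{0\}$ with $E_k(w)=0$.

Suppose such a $w$ exists. By (2.2), $c:=w_k^*>0$, and $w_l\ne0$ for some $l\notin S$. Replacing $w$ by $-w$ if necessary, assume $w_l>0$. Given $s\in(0,w_l)$, choose $t$ so large that the vector $x'=x^{(t)}$ of (2.6) satisfies $F(x'+w)\le F(x')+s$. Put $x=x'-se_l$, and let $\hat x=x'+u$ be a solution for $b=\Phi x$. Since $|x+w|\le|x'+w|$,
$$F(\hat x)\le F(x+w)\le F(x'+w)\le F(x')+s.\tag{2.9}$$
Since $\sigma_k(x)_r\le s$, the hypothesis gives $\|u\|_1\le\|u\|_r\le(C+1)^{1/r}s$.

For $i\in S$ we have $|x_i'|\ge c$, and so $|x_i'+u_i|^r\ge|x_i'|^r-c^{r-1}|u_i|$. Also $\|\hat x\|_1^r\le\|x'\|_1^r+c^{r-1}\|u\|_1$. Hence
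$$F(\hat x)\ge F(x')+\|u_{S^c}\|_r^r-2c^{r-1}\|u\|_1.$$
Comparison with (2.9) shows that $\|u_{S^c}\|_r^r=O(s)$, with a constant independent of $t$. As $r<1$, it follows that $u_{S^c}/s\to0$ when $s\to0$.

The vectors $(\hat x-x)/s=u/s+e_l$ are bounded and lie in $\mathcal N(\Phi)$. Any limit point as $s\to0$ is supported in $S\cup\{l\}$ and has $l$-th entry $1$. This is a nonzero $(k+1)$-sparse null vector, which contradicts (2.2).

(c) Let $0<C<2/\gamma$, and choose $\xi>0$ with $\gamma<\xi/(2k+\xi)<2/C$. Let $\mathcal N(\Phi)$ be spanned by
$$w=\big(\mathbf 1_{2k},\ (\xi/(2N))^{1/r}\mathbf 1_{2N}\big),$$
so that $\|w\|_r^r=2k+\xi$. As $N\to\infty$, the $\ell_1$ norm of the second block tends to $0$, and $\Gamma_k(w)\to\xi$ by (2.1). So the hypothesis of (a) holds for large $N$.

Let $J$ consist of $k$ indices from the first block and $N+1$ from the second. Then $F(w_J)>F(w_{J^c})$ by Lemma A.1(a). By Lemma A.3, the unique solution for $x=-w_J$ is $\hat x=x+w$. Since $\sigma_k(x)_r^r\to\xi/2$, the ratio $\|x-\hat x\|_r^r/\sigma_k(x)_r^r$ tends to $2(2k+\xi)/\xi>C$. $\square$

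Theorem 2.6 contains (1.3), and improves its constant whenever $\alpha>0$.

**Corollary 2.7.** *Under (1.2), every solution of the noiseless problem satisfies*
$$\|x-\hat x\|_r^r\le\frac{2}{1-\mu}\Big(1+\frac{\mu}{1+\alpha k^{r-1}}\Big)\sigma_k(x)_r^r.$$

**Proof.** For $w\in\mathcal N(\Phi)$, (2.1) and (1.2) give
$$\Gamma_k(w)\ge\Delta_k(w)-\alpha\|w\|_1^r\ge(1-\mu)\|w_{S^c}\|_r^r.$$
By Hölder's inequality $\|w\|_1^r\ge k^{r-1}\|w_S\|_r^r$, so (1.2) also gives $(1+\alpha k^{r-1})\|w_S\|_r^r\le\mu\|w_{S^c}\|_r^r$. Combine the two bounds and apply Theorem 2.6(a). $\square$

**Remark 2.8.** Fix $r$ and $\alpha>0$, and let $\mathcal N(\Phi)$ be spanned by $w=(t,\mathbf 1_N)$ with $t\ge1$. Then
$$\Delta_k(w)=N-2k+2-t^r,\qquad D_k(w)\ge\Delta_k(w)+\alpha(t^r-N^r),$$
and $E_k(w)=\Delta_k(w)+1$ for $k\ge2$. Let $N$ be large.

1. If $t^r=N/(1+\alpha)$, then (1.2) fails at every order, as $T=\{1\}$ shows. The two-gap stable NSP holds for all $k\le\alpha N/(2+2\alpha)$.
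2. If $k\ge2$ is fixed and $t^r=N-2k+3$, then $D_k(w)>0=E_k(w)$. Recovery is exact but not stable. This cannot happen for $\alpha=0$. A related separation for a separable, nonhomogeneous penalty appears in [10].
3. If $k\ge2$ is fixed and $t^r=N-2k+4$, then $D_k(w)>0>E_k(w)$. So the condition $F(w_S)<F(w_{S^c})$, which is the criterion in the separable theory [6], does not suffice here.

We next remove $\alpha$ from the hypothesis. For $t\ge0$ put
$$p_t=\big(\mathbf 1_{\lfloor t\rfloor},(t-\lfloor t\rfloor)^{1/r}\big),\qquad H(t)=F(p_t)=t-\alpha\big(\lfloor t\rfloor+(t-\lfloor t\rfloor)^{1/r}\big)^r.$$
The function $H$ is continuous, and it is nondecreasing by Lemma A.1(a). Set
$$\theta_k=(k+1)^r-k^r\in(0,1),\qquad\kappa=1+\frac1{1-\alpha\theta_k}.$$
By Lemma A.4(a), for each $\mu\in(0,1)$ there is a unique $M\in(k,k/\mu)$ with
$$H(M)-H(k)=k/\mu-M.\tag{2.10}$$

**Theorem 2.9.** *Let $\mu\in(0,1)$, and suppose $\|w_S\|_r^r\le\mu\|w_{S^c}\|_r^r$ for all $w\in\mathcal N(\Phi)$. Then, for every $\alpha\in[0,1]$ and every $x$, every solution of the noiseless problem satisfies*
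$$\|x-\hat x\|_r^r\le C_*\,\sigma_k(x)_r^r,\qquad C_*=\frac{k(1+\mu)}{k-\mu M}.$$
*For all $k,r,\alpha,\mu$, no smaller constant is valid for matrices of all sizes. Moreover,*
$$2\,\frac{1+\mu}{1-\mu}\le C_*\le\kappa\,\frac{1+\mu}{1-\mu}.\tag{2.11}$$

**Proof.** Let $d>0$ be the common value of the two sides of (2.10), so that $C_*=(k+k/\mu)/d$. We may assume $w=\hat x-x\ne0$. Scale $x$ and $\hat x$ so that $\|w\|_r^r=k+k/\mu$. The hypothesis then gives $\|w_S\|_r^r\le k$.

Put $\sigma=\sigma_k(x)_r^r$. If $\sigma<d$, then $k/\mu-\sigma>M$, and Lemma A.5(a) gives
$$\sigma\ge H(k/\mu-\sigma)-H(k)\ge H(M)-H(k)=d,$$
a contradiction. So $\sigma\ge d$, which is the error bound.

For optimality, fix $\eta\in(0,M-k)$ and let $\mathcal N(\Phi)$ be spanned by
$$w=\big(\mathbf 1_k,\ p_{M-\eta},\ ((d+\eta)/N)^{1/r}\mathbf 1_N\big).$$
For large $N$ we have $\|w_S\|_r^r=k$ and $\|w_{S^c}\|_r^r=k/\mu$, so the hypothesis holds. Let $J$ be the union of the first and third blocks. As $N\to\infty$,
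$$F(w_J)\to H(k)+d+\eta=H(M)+\eta>H(M-\eta)=F(w_{J^c}).$$
By Lemma A.3, for large $N$ the signal $x=-w_J$ has the unique solution $\hat x=x+w$. Its error ratio is $(k+k/\mu)/(d+\eta)$. Let $\eta\to0$.

Finally, Lemma A.4(a) gives $d\le M-k\le d/(1-\alpha\theta_k)$. Adding $d$ yields $2d\le k/\mu-k\le\kappa d$, which is (2.11). $\square$

Since $\kappa\to2$ as $k\to\infty$, the constant in (1.3) is asymptotically unaffected by deleting $\alpha\|w\|_1^r$ from (1.2).

**Remark 2.10.** By compactness, Theorem 2.9 applies to every matrix with the $\ell_r$ NSP. It therefore applies under the $\ell_1$ NSP [6], and under any RIP condition for uniform $\ell_r$ recovery, such as that of [12]. For example, the bound $\delta_{2k}<1/\sqrt2$ on the usual restricted isometry constant implies the $\ell_1$ NSP [3], and so gives stable recovery for all $\alpha\in[0,1]$. The RIP bound in [7, Theorem 2.8] tends to $0$ as $\alpha\to1$.

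The characterization also shows how much the weight can help. Let $K(r,\alpha)$ be the largest $k<n$ such that (1.1) exactly recovers all $k$-sparse vectors from noiseless data. Set $K(r,\alpha)=0$ if there is no such $k\ge1$.

**Theorem 2.11.** *For every matrix $\Phi$, the number $K(r,\alpha)$ is nonincreasing in $r\in(0,1)$ and nondecreasing in $\alpha\in[0,1]$, and*
$$K(r,0)\le K(r,\alpha)\le K(r,0)+1.$$
*For all $k$, $r$ and $0\le\alpha<\beta\le1$, there is a matrix with $K(r,\alpha)<k\le K(r,\beta)$.*

**Proof.** The argument is given in the appendix. $\square$

## 3 Two-Gap Robust Null Space Property

Now let $b=\Phi x+e$ with $\|e\|_2\le\epsilon$, where $\epsilon\ge0$. Each solution $\hat x$ of (1.1) satisfies
$$F(\hat x)\le F(x),\qquad\|\Phi(\hat x-x)\|_2\le2\epsilon.\tag{3.1}$$

**Definition 3.1.** The matrix $\Phi$ has the *two-gap robust NSP* of order $k$ with constants $\gamma\in(0,1)$ and $\rho>0$ if
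$$\gamma\|w\|_r^r\le\Gamma_k(w)+\rho\|\Phi w\|_2^r\qquad\text{for all }w\in\mathbb R^n.$$

**Proposition 3.2.** *This property holds if and only if, for all $u,v\in\mathbb R^n$,*
$$\gamma\|v-u\|_r^r\le F(v)-F(u)+2\sigma_k(u)_r^r+\rho\|\Phi(v-u)\|_2^r.$$

**Proof.** One direction follows from (2.7). For the other, put $v=u+w$, take the infimum over $k$-sparse $u$, and use (2.3). $\square$

**Theorem 3.3.** *The following statements are equivalent.*

(i) *$\Gamma_k(w)>0$ for all $w\in\mathcal N(\Phi)\setminus\{0\}$.*

(ii) *$\Phi$ has the two-gap robust NSP of order $k$ with some constants $\gamma,\rho$.*

(iii) *There are $C_1,C_2<\infty$ such that, for all $x$, all $\epsilon\ge0$ and all $\|e\|_2\le\epsilon$, every solution of (1.1) satisfies*
$$\|x-\hat x\|_r^r\le C_1\sigma_k(x)_r^r+C_2\epsilon^r.$$

*Under* (ii) *one may take $C_1=2/\gamma$ and $C_2=2^r\rho/\gamma$.*

**Proof.** Proposition 3.2 and (3.1) show that (ii) implies (iii), with the stated constants. Taking $\epsilon=0$ and using Theorem 2.6(b) shows that (iii) implies (i).

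Assume (i), so that the two-gap stable NSP holds with some $\gamma$. We use a projection argument familiar from the $\ell_r$ case [1]. Let $s_0$ be the least positive singular value of $\Phi$, and let $w'$ be the orthogonal projection of $w$ onto $\mathcal N(\Phi)$. Then
$$\|w-w'\|_r^r\le n^{1-r/2}s_0^{-r}\|\Phi w\|_2^r.$$
By (2.3) and Lemma A.1(b),
$$\Gamma_k(w)\ge\Gamma_k(w')-\|w-w'\|_r^r\ge\gamma\|w\|_r^r-(1+\gamma)\|w-w'\|_r^r.$$
Thus (ii) holds with $\rho=(1+\gamma)n^{1-r/2}s_0^{-r}$. $\square$

For errors measured in $\ell_q$, the usual robust NSP of $\ell_r$ minimization is enough.

**Theorem 3.4.** *Let $1\le q\le2$, $\mu\in(0,1)$ and $\rho>0$, and suppose that*
$$\|w_S\|_q\le\mu k^{1/q-1/r}\|w_{S^c}\|_r+\rho\|\Phi w\|_2\qquad\text{for all }w\in\mathbb R^n.\tag{3.2}$$
*Then, for every $\alpha\in[0,1]$, every solution of (1.1) satisfies*
$$\|x-\hat x\|_q\le C_3k^{1/q-1/r}\sigma_k(x)_r+C_4\epsilon,$$
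*where*
$$C_3=2^{1/r-1}(1+\mu)\Big(\kappa\,\frac{1+\mu^r}{1-\mu^r}\Big)^{1/r},\qquad C_4=2\rho\Big(1+\frac{2^{2/r-1}(1+\mu)}{(1-\mu^r)^{1/r}}\Big).$$

**Proof.** Put $w=\hat x-x$, $\sigma=\sigma_k(x)_r^r$ and $\zeta=k^{1-r/q}(2\rho\epsilon)^r$. Hölder's inequality, (3.1) and (3.2) give $\|w_S\|_r^r\le\mu^r\|w_{S^c}\|_r^r+\zeta$. Lemma A.5(b) gives $\|w_{S^c}\|_r^r\le\|w_S\|_r^r+\kappa\sigma$. Together these imply
$$\|w\|_r^r\le\frac{(1+\mu^r)\kappa\sigma+2\zeta}{1-\mu^r}.$$
Also $\|w_{S^c}\|_q^q\le(w_k^*)^{q-r}\|w\|_r^r\le k^{1-q/r}\|w\|_r^q$. Using (3.2) once more,
$$\|w\|_q\le(1+\mu)k^{1/q-1/r}\|w\|_r+2\rho\epsilon.$$
Combine the two displays by means of $(s+t)^{1/r}\le2^{1/r-1}(s^{1/r}+t^{1/r})$. $\square$

**Remark 3.5.** Theorem 3.6 of [7] has an additional $\alpha$-term on the left of (3.2), and it requires $\mu^r<(1-\alpha)/(1+\alpha)$. Both restrictions are removed here. The proof follows the scheme of [5, Section 4.3] and [7], with Lemma A.5(b) as the new ingredient. We do not claim that $C_2$, $C_3$ or $C_4$ is optimal.

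## Appendix A. Lemmas and the Proof of Theorem 2.11

**Lemma A.1.**

(a) *The function $F$ is nonnegative and invariant under permutations, and $|u|\le|v|$ implies $F(u)\le F(v)$. Replacing a zero entry of a nonzero vector by a nonzero number strictly increases $F$.*

(b) *$|F(u+v)-F(u)|\le\|v\|_r^r$.*

(c) *If (1.1) is feasible, it has a solution.*

**Proof.** (a) For $s\ge0$, the derivative of $t^r-\alpha(s+t)^r$ on $t>0$ is nonnegative, and it is positive if $s>0$. Also $F(0)=0$.

(b) By (a), $F(u+v)\le F(|u|+|v|)\le\|u\|_r^r+\|v\|_r^r-\alpha\|u\|_1^r$. Now exchange the roles of $u$ and $u+v$.

(c) By (a), coordinates belonging to zero columns of $\Phi$ may be set to zero. For $z\neq0$, concavity gives
$$\|z\|_1^r\le(z_1^*)^r+r(z_1^*)^{r-1}\sum_{i\ge2}z_i^*\le(z_1^*)^r+r\sum_{i\ge2}(z_i^*)^r.$$
So $F(z)\ge(1-r)\sum_{i\ge2}(z_i^*)^r$. Along a minimizing sequence all entries except the largest are therefore bounded, and the constraint bounds the largest. A limit point is a solution. $\square$

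The next proof is an elementary instance of the variation-diminishing principle [9].

**Lemma A.2.** *For $a,A,B\ge0$ let*
$$h(t)=a^r+t^r-(t+a)^r+\alpha[(t+A)^r-(t+B)^r].$$
*Then $h(t)\ge\min\{\alpha(A^r-B^r),a^r\}$ for $t\ge0$. The inequality is strict if $a,B,t>0$.*

**Proof.** The two numbers in the minimum are $h(0)$ and $\lim_{t\to\infty}h(t)$. For $t>0$,
$$\frac{h'(t)}{r(1-r)}=\int_0^a(t+s)^{r-2}\,ds-\alpha\int_B^A(t+s)^{r-2}\,ds.$$
If $A\le B$, then $h'\ge0$, strictly when $a>0$, and we are done.

Otherwise let $g=\chi_{[0,a]}-\alpha\chi_{[B,A]}$, where $\chi$ denotes an indicator function. Then $g\ge0$ on $[0,a]$ and $g\le0$ on $(a,\infty)$, and
$$\frac{(t+a)^{2-r}h'(t)}{r(1-r)}=\int_0^\infty\Big(\frac{t+a}{t+s}\Big)^{2-r}g(s)\,ds.$$
The ratio $(t+a)/(t+s)$ strictly decreases in $t$ if $s<a$, and increases if $s>a$. So the integral is nonincreasing in $t$. Hence $h'$ can change sign only from positive to negative, which gives the inequality.

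If $a,B>0$, then $g=1$ near $0$, so the integral is strictly decreasing. Then $h'$ has at most one zero, and the inequality is strict for $t>0$. $\square$

Our examples have one-dimensional null spaces, as do those of Davies and Gribonval [4]. The following lemma identifies the solution in that case.

**Lemma A.3.** *Suppose $\mathcal N(\Phi)=\mathbb Rw$ and $F(w_J)>F(w_{J^c})$. For $x=-w_J$, the unique solution of the noiseless problem is $x+w=w_{J^c}$.*

**Proof.** If $u$ and $v$ have disjoint supports, then $F(u+v)\ge F(u)+F(v)$. Since $|1-t|^r+|t|^r\ge1$, for $t\ne1$ we get
$$F(x+tw)\ge|1-t|^rF(w_J)+|t|^rF(w_{J^c})>F(w_{J^c}).\qquad\square$$

**Lemma A.4.** *Let $t\ge k$.*

(a) *$(1-\alpha\theta_k)(t-k)\le H(t)-H(k)\le t-k$.*

(b) *If $\|w_S\|_r^r\le k$ and $\|w_{S^c}\|_r^r\ge t$, then $\Gamma_k(w)\ge H(t)-H(k)$.*

**Proof.** (a) Write $H(t)=t-\alpha\psi(t)$, where $\psi(t)=\|p_t\|_1^r$. The upper bound holds because $\psi$ increases. At integers $j\ge k$, concavity gives $\psi(j)=j^r\le k^r+\theta_k(j-k)$. On $[j,j+1]$ the function $\psi(t)=\|(j^r,t-j)\|_{1/r}$ is convex. Hence $\psi(t)\le k^r+\theta_k(t-k)$ for all $t\ge k$.

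(b) First, $E_k(w)\ge\Delta_k(w)\ge t-k\ge H(t)-H(k)$. Next, Hölder's inequality gives
$$F(w_S)\le(1-\alpha k^{r-1})\|w_S\|_r^r\le H(k).$$
Put $Q=\|w_{S^c}\|_r^r$. The numbers $s_i=|w_i|^r$, $i\notin S$, lie in $[0,1]$ and sum to $Q$. The vertices of the polytope defined by these constraints have at most one coordinate outside $\{0,1\}$. The convex function $\sum s_i^{1/r}$ is maximized at a vertex, so $\|w_{S^c}\|_1\le\|p_Q\|_1$. Thus $F(w_{S^c})\ge H(Q)\ge H(t)$, and $D_k(w)\ge H(t)-H(k)$. $\square$

**Lemma A.5.** *Let $F(z)\le F(x)$, $w=z-x$ and $\sigma=\sigma_k(x)_r^r$.*

(a) *If $\|w_S\|_r^r\le k$ and $t:=\|w\|_r^r-k-\sigma\ge k$, then $\sigma\ge H(t)-H(k)$.*

(b) *In all cases, $\|w_{S^c}\|_r^r\le\|w_S\|_r^r+\kappa\sigma$.*

**Proof.** (a) Let $T=S(x)$. Define $v_i=w_i$ for $i\in T$, and $v_i=\min\{|z_i|,|w_i|\}$ otherwise. Then $|x_T+v|\le|z|$, so (2.3) and Lemma A.1 give
$$\Gamma_k(v)\le F(z)-F(x_T)\le F(x)-F(x_T)\le\sigma.$$
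For $i\notin T$ we have $|v_i|^r\ge|w_i|^r-|x_i|^r$, and hence $\|v\|_r^r\ge\|w\|_r^r-\sigma$. Since $|v|\le|w|$, we also have $\|v_{S(v)}\|_r^r\le k$. Therefore $\|v_{S(v)^c}\|_r^r\ge t$, and Lemma A.4(b) applies to $v$.

(b) We may assume $\Delta_k(w)>\sigma$, and scale $x$ and $z$ so that $\|w_S\|_r^r=k$. Then $t=k+\Delta_k(w)-\sigma>k$. Part (a) and Lemma A.4(a) give $\sigma\ge(1-\alpha\theta_k)(\Delta_k(w)-\sigma)$, that is, $\Delta_k(w)\le\kappa\sigma$. $\square$

**Proof of Theorem 2.11.** We use Theorem 2.3 throughout, and display the parameters as superscripts.

*Monotonicity.* For $\alpha=0$, monotonicity in $r$ is due to Gribonval and Nielsen [6]. In general, let $0<s\le r$ and $\beta\ge\alpha$, and suppose $D_k^{r,\alpha}(w)>0$ and $E_k^r(w)\ge0$. By (2.2) we may normalize $w_{k+1}^*=1$. Termwise comparison then gives $E_k^s(w)\ge E_k^r(w)\ge0$. We must show that $D_k^{s,\beta}(w)>0$. Put $A=\|w_S\|_1$ and $B=\|w_{S^c}\|_1\ge1$.

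Suppose first that $B\ge A$. Then
$$\|w_{S^c}\|_s^s\ge B\ge A\ge\|w_S\|_s^s.$$
Equality throughout would force all nonzero moduli to equal $1$ and $B=k$, contradicting (2.2). Thus $\Delta_k^s(w)>0$. Rescaling $w$ and applying Lemma A.4 with parameters $(s,\beta)$ gives $D_k^{s,\beta}(w)>0$.

Suppose next that $B<A$. Then $D_k^{s,\beta}(w)\ge D_k^{s,\alpha}(w)$, so it suffices to treat $\beta=\alpha$ and $s<r$. Let $p=(1-s)/(1-r)>1$. Let $\lambda\tau-\nu$ be the line that meets the strictly convex function $\tau^p$ at $\tau=A^{r-1}$ and $\tau=1$. Then $\lambda,\nu>0$. Substituting $\tau=t^{r-1}$ shows that
$$g(t)=t^s-\lambda t^r+\nu t$$
is nonnegative on $[0,1]$ and nonpositive on $[1,A]$, with $g(A)=0$. Consequently
$$0\le\sum_{i\notin S}g(|w_i|)-\sum_{i\in S}g(|w_i|)+\alpha g(A)-\alpha g(B)=D_k^{s,\alpha}(w)-\lambda D_k^{r,\alpha}(w)-\nu(1-\alpha)(A-B).$$
Hence $D_k^{s,\alpha}(w)>0$.

*The upper bound.* If the two-gap NSP of order $k\ge2$ holds, then by (2.2) every nonzero null vector satisfies
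$$\Delta_{k-1}(w)=E_k(w)+(w_k^*)^r>0.$$
So $K(r,0)\ge k-1$. If $K(r,\alpha)\le1$ there is nothing to prove.

*Strictness.* Let $\alpha<\beta$, and let $F$ have parameter $\alpha$. Then $F(\mathbf 1_k)>0$. For small $\eta>0$ put
$$v=(\mathbf 1_k,\eta),\qquad c^r=\frac{F(v)}{F(\mathbf 1_k)}=1+\frac{\eta^r}{F(\mathbf 1_k)}+O(\eta),$$
and let $\mathcal N(\Phi)$ be spanned by $w=(c\mathbf 1_k,v)$. Since $r<1$, we have $kc>k+\eta$ for small $\eta$. Therefore
$$D_k^{r,\alpha}(w)=0,\qquad D_k^{r,\beta}(w)=(\beta-\alpha)\big[(kc)^r-(k+\eta)^r\big]>0.$$
Also $E_k^r(w)=k+\eta^r-(k-1)c^r\to1$ as $\eta\to0$. Thus $K(r,\alpha)<k\le K(r,\beta)$ for small $\eta$. $\square$
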